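\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\begin{document}
\title{How far the odds ratio condition goes:\\ sign reversal in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knaeble and Chan showed that a dichotomous covariate can reverse the least-squares association between a dichotomous exposure and outcome only if a product of two transformed odds ratios exceeds the crude correlation. We show that their condition remains necessary, and sharp, for logistic regression on the exposure and arbitrary functions of a covariate with finitely many levels, whether or not the model is correct. Three constructions limit further improvement. First, let the covariate have odds ratios at most $A$ with the exposure and at most $B>1$ with the outcome. For fixed $B$ and $A\to\infty$, the supremum of the crude odds ratios that such a regression can reverse is asymptotic to $\kappa(B)A/\log A$, with $\kappa(B)>0$ explicit. No bound of Cornfield's type therefore holds. Second, for rare outcomes, crude correlations arbitrarily close to $1/\sqrt2$ can be reversed by a covariate that explains an arbitrarily small share of the outcome's variance. Third, among smooth, strictly log-concave links, only the logit obeys the condition.
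\end{abstract}

\section{Introduction}
A reversal occurs when an exposure $X$ and an outcome $Y$ are positively associated, but the association becomes negative after adjustment for a covariate $W$. Simpson's paradox is the best known instance. Throughout this article $X$ and $Y$ are dichotomous and their correlation $r(X,Y)$ is positive. When $W$ is unmeasured, we would like to rule out a reversal using only judgments about how $W$ relates to $X$ and to $Y$ separately.

\citet{Cornfield59} argued that a covariate cannot account for an association unless it is related to the outcome at least as strongly as the exposure is. \citet{Lee11} and \citet{Ding14,Ding16} strengthened this requirement and extended it to covariates with many levels. These results concern standardization over the levels of $W$. For least-squares adjustment, a reversal requires a product of two multiple correlations to exceed $r(X,Y)$ \citep[Corollary 2.1]{KD15}; see also \citet{Cinelli20}. \citet{KC18} bounded each correlation by the coefficient of colligation of \citet{Yule12},
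\[
\gamma(OR)=(\sqrt{OR}-1)/(\sqrt{OR}+1),
\]
and so obtained their Odds Ratio Condition,
\begin{equation}\label{orc}
\gamma(OR_{WX})\,\gamma(OR_{WY})>r(X,Y).
\end{equation}
They proved it necessary for a least-squares reversal, and hence for Simpson's paradox, when $W$ is dichotomous. In their simulations it was about as reliable as five other conditions.

A dichotomous outcome is more often adjusted by logistic regression, with many-valued covariates entered through a few terms. Such a fit is neither a standardization nor an orthogonal projection, so the results above do not cover it. The sensitivity analysis of \citet{Lin98} assumes that the regression containing $W$ is correct. For incorrect logistic models, \citet{Matthews14} approximate the fitted coefficients under distributional assumptions, and \citet{Tomo26} show that ignoring zero inflation can change a sign. \citet{Owen14} determine the sign of the slope without assuming the model when there is a single predictor. We know of no earlier condition like (\ref{orc}) for an adjusted logistic coefficient under misspecification.

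Here we ask how far the theorem of Knaeble and Chan can be taken in this setting. They derived (\ref{orc}) as a weakening of a condition on correlations. For logistic regression we find that the condition on correlations fails, as do the other four that they compared, while (\ref{orc}) holds unchanged. Section 2 gives definitions. Section 3 states this extension and three limits on improving it. Section 4 contains two numerical examples, and Section 5 discusses scope. All proofs are in the appendix.

\section{Methods}
The covariate $W$ takes finitely many values and may be a vector. We assume throughout that every cell $P(X=x,Y=y,W=w)$ is positive. The distribution $P$ may describe a population or a table of counts. Write
\[
p=P(X=1),\quad q=P(Y=1),\quad e=P(X=1|W),\quad m=P(Y=1|W).
\]
Let $\odds(x)=x/(1-x)$, let $\logit=\log\odds$, and let $\expit$ be the inverse of $\logit$. The two odds ratios compare the most extreme levels of the covariate:
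\[
OR_{WX}=\frac{\max\odds(e)}{\min\odds(e)},\qquad OR_{WY}=\frac{\max\odds(m)}{\min\odds(m)}.
\]
Likewise $RR_{WY}=\max m/\min m$ and $RD_{WY}=\max m-\min m$. The crude odds ratio, relative risk and risk difference are $OR_{XY}$, $RR_{XY}$ and $RD_{XY}$. We also use the nonnegative quantities given by
\[
R_X^2=\frac{\Var(e)}{p(1-p)},\qquad R_Y^2=\frac{\Var(m)}{q(1-q)},\qquad
H_Y^2=1-\frac{\{E\sqrt{m(1-m)}\}^2}{q(1-q)}.
\]
The correlation ratios $R_X$ and $R_Y$ are the largest correlations that a function of $W$ can have with $X$ and with $Y$. The number $1-H_Y^2$ is the squared Bhattacharyya coefficient between the distributions of $W$ given $Y=1$ and given $Y=0$. All of these quantities are bivariate.

A model is a linear space $\mathcal F$ of functions of $W$ that contains the constants. It may include linear terms, splines, indicators, or interactions among components of $W$. Logistic regression maximizes
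\[
\ell(\beta,f)=E\left[Y\{\beta X+f(W)\}-\log\{1+\exp(\beta X+f(W))\}\right]
\]
over $\beta\in\mathbb R$ and $f\in\mathcal F$. We do not assume that the model is correct. A Logistic Reversal occurs when $r(X,Y)>0$ and the maximizing $\beta$ is negative.

When $\mathcal F$ contains all functions of $W$ we call it saturated. By Lemma \ref{sign}, $\beta$ then has the sign of $E\Cov(X,Y|W)$, as the least-squares coefficient does. In particular, Simpson's paradox implies a Logistic Reversal for saturated $\mathcal F$.

\section{Results}
The first theorem extends the result of Knaeble and Chan to every model $\mathcal F$.

\begin{theorem}[a necessary condition for a Logistic Reversal]\label{T1}
Every Logistic Reversal satisfies
\[
r(X,Y)<R_XH_Y\le\gamma(OR_{WX})\,\gamma(OR_{WY}).
\]
For all $A,B>1$, the supremum of $r(X,Y)$ over Logistic Reversals with $OR_{WX}\le A$ and $OR_{WY}\le B$ equals $\gamma(A)\gamma(B)$.
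\end{theorem}

The threshold in (\ref{orc}) therefore cannot be lowered. One might still hope to change its ingredients. The correlation $r(X,Y)$ tends to be small when the exposure or the outcome is rare, so the crude odds ratio is a natural replacement. For saturated $\mathcal F$ this works, since a reversal then requires $OR_{XY}<\min(OR_{WX},OR_{WY})$, as in Cornfield's argument.

For general models, let $\Gamma(A,B)$ be the supremum of $OR_{XY}$ over Logistic Reversals with $OR_{WX}\le A$ and $OR_{WY}\le B$. Define
\begin{equation}\label{kappa}
\kappa(B)=\max_{1<\xi<\zeta<B}\ \frac{\log(\zeta/\xi)}{1/(\xi-1)+1/(B-\zeta)}.
\end{equation}
This is positive for all $B>1$. For example, $\kappa(2)\approx0.042$.

\begin{theorem}[the largest reversible odds ratio]\label{T2}
We have $\Gamma(A,B)\le A$ for all $A,B>1$. For each $B_0>1$, as $A\to\infty$,
\[
\Gamma(A,B)=\{1+o(1)\}\,\frac{\kappa(B)}{\kappa(B)+\log A}\,A
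\qquad\text{uniformly over }B\ge B_0.
\]
The lower bound is achieved by a covariate with three levels that is entered linearly, with $e$ and $m$ nondecreasing in $W$.
\end{theorem}

A fixed bound on $OR_{WY}$ thus improves the bound $A$ by only a logarithmic factor. Even covariates with $OR_{WY}=1.01$ can reverse arbitrarily large crude odds ratios, if $OR_{WX}$ is large enough.

The same examples make $RR_{XY}/RR_{WY}$ and $RD_{XY}/RD_{WY}$ arbitrarily large. Among the conditions compared by Knaeble and Chan, the Cornfield, Risk Ratio and Mixed Conditions each require $RR_{WY}>RR_{XY}$, and the Risk Difference Condition requires $RD_{WY}>RD_{XY}$. None of these four is necessary for a Logistic Reversal.

The remaining competitor is the Pearson Correlation Condition, which requires $R_XR_Y>r(X,Y)$. The next theorem shows that the factor $R_Y$ can be lost entirely.

\begin{theorem}[correlation with the outcome gives no protection]\label{T3}
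Let $0<\rho\le1/\sqrt2$ and $\eta>0$. The supremum of $r(X,Y)$ over Logistic Reversals with $R_X\le\rho$ and $R_Y\le\eta$ equals $\rho$. It is approached, as $q\to0$, by a covariate with three levels that is entered linearly. The range of $\rho$ cannot be extended, because every Logistic Reversal has $r(X,Y)\le R_Y+1/\sqrt2$.
\end{theorem}

Finally, one might replace $\expit$ by another inverse link $G$ and fit $P(Y=1|X,W)=G(\beta X+f(W))$ by maximum likelihood.

\begin{theorem}[only the logit link]\label{T4}
Let $G$ be a continuously differentiable distribution function with $G'>0$ on $\mathbb R$, and suppose $\log G$ and $\log(1-G)$ are strictly concave. The Odds Ratio Condition is necessary for a reversal under $G$ if and only if $\logit G$ is affine. For every other such $G$, including those of probit and complementary log-log regression, a reversal occurs in some $2\times2\times2$ table with $OR_{WX}=1$.
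\end{theorem}

\section{Application}
\citet{KC18} illustrate their condition with a partly hypothetical table on Zika virus infection and birth defects, in which $r(X,Y)=0.0328$. Their covariate is an indicator of folic acid deficiency. Taking $OR_{WY}\le1.4$, they find that (\ref{orc}) requires $OR_{WX}>5$.

Suppose instead that folic acid intake were recorded on a fine scale, together with other nutritional variables. Suppose also that, in the population the table describes, the odds of a birth defect vary across the resulting profiles by a factor of at most $1.4$, and the odds of infection by a factor of at most $5$. Then $\gamma(5)\gamma(1.4)\approx0.0321<0.0328$. By Theorem \ref{T1}, no choice of these variables, or of their transformations and interactions, gives infection a negative logistic coefficient.

Table \ref{tab} is an artificial example in which Cornfield's reasoning would give false reassurance about a logistic coefficient. Here $OR_{XY}\approx6.06$ is about twice $OR_{WY}=3$.

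\begin{table}[h]
\centering
\caption{A Logistic Reversal with $OR_{XY}>OR_{WY}$. The covariate is entered linearly.}
\label{tab}
\begin{tabular}{cccccccc}
\hline
&\multicolumn{2}{c}{$X=1$}&\multicolumn{2}{c}{$X=0$}&&&\\
$W$&$Y=1$&$Y=0$&$Y=1$&$Y=0$&Total&$m$&$\hat m$\\
\hline
0&6&3&3069&1842&4920&$5/8$&$2/3$\\
1&13&2&6137&1228&7380&$5/6$&$4/5$\\
6&126&3&89&40&258&$5/6$&$128/129$\\
\hline
\end{tabular}
\end{table}

The reversal can be checked by hand. The probabilities $\hat m$ have odds $2^{W+1}$. They leave residual counts $-205$, $246$ and $-41$, which are orthogonal to $1$ and to $W$, so they are the logistic fit of $Y$ on $W$. They predict $6+12+128=146$ events among the exposed, and $145$ are observed. By Lemma \ref{sign} the adjusted coefficient is negative. The Odds Ratio Condition correctly leaves this possibility open: $OR_{WX}\approx546$, and the two sides of (\ref{orc}) are about $0.25$ and $0.05$.

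\section{Discussion}
In least squares, the fitted values vary no more than the true regression function. Theorem \ref{T3} shows that fitted logistic probabilities can vary much more. What logistic regression does guarantee is that their average entropy is at least that of the true probabilities. This bounds their variance in terms of $H_Y$ in place of $R_Y$. Yule's coefficient bounds both quantities, which is why the Odds Ratio Condition covers both methods.

These results concern fitted coefficients, and they do not contradict the causal bounds of \citet{Ding16}. In Table \ref{tab}, and in the examples for Theorem \ref{T2}, the association is positive at every level of $W$. The negative coefficient comes from extrapolating a linear term to a small, distant stratum. A covariate that is far too weak to explain away an association may therefore still reverse its logistic coefficient. When (\ref{orc}) fails, this is excluded along with Simpson's paradox.

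Sampling error is not treated here, and the odds ratios must hold across all joint levels of the covariates. Theorem \ref{T1} is sharp among conditions that use the observed table only through $r(X,Y)$; knowledge of its margins may allow more. Theorem \ref{T2} is asymptotic, and we have not determined $\Gamma(A,B)$ for moderate $A$.

\section*{Appendix: Proofs}
Since all cells are positive, $\ell$ is strictly concave and tends to $-\infty$ at infinity. It therefore has a unique maximizer, with or without the restriction $\beta=0$. Let $\hat f$ maximize $\ell(0,\cdot)$, and put $\hat m=\expit\hat f(W)$. This fit is characterized by $E[(m-\hat m)f(W)]=0$ for all $f\in\mathcal F$. In particular,
\begin{equation}\label{score}
E\hat m=q,\qquad E[(m-\hat m)\logit\hat m]=0.
\end{equation}
Let $\hat Y$ be a dichotomous variable with $P(\hat Y=1|X,W)=\hat m$. The first lemma is the usual score argument.

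\begin{lemma}\label{sign}
The fitted $\beta$ has the sign of
\[
U=E[X(Y-\hat m)]=\Cov(X,Y)-\Cov(e,\hat m),
\]
which is also the sign of $OR_{XY}-OR_{X\hat Y}$.
\end{lemma}
\begin{proof}
The gradient of $\ell$ at $(0,\hat f)$ is $(U,0)$. If $U=0$, this point is the maximizer. Otherwise concavity shows that the maximizer $(\beta,f)$ satisfies
\[
\ell(0,\hat f)<\ell(\beta,f)\le\ell(0,\hat f)+\beta U,
\]
so $\beta U>0$. By (\ref{score}) the tables of $(X,Y)$ and $(X,\hat Y)$ have the same margins. Their $(1,1)$ cells differ by $U$, and with fixed margins the odds ratio increases with that cell.
\end{proof}

For saturated $\mathcal F$ we have $\hat m=m$, so $U=E\Cov(X,Y|W)$. In that case each $P(\hat Y=1|X=x)$ is an average of values of $m$, so $OR_{X\hat Y}\le OR_{WY}$.

The next lemma refines the bound of \citet{KC18} on a correlation. Its second inequality is a form of the classical reverse Cauchy--Schwarz inequality of P\'olya and Szeg\H{o} and of Cassels.

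\begin{lemma}\label{yule}
$R_Y\le H_Y\le\gamma(OR_{WY})$ and $R_X\le\gamma(OR_{WX})$.
\end{lemma}
\begin{proof}
We have $R_Y^2=1-E[m(1-m)]/\{q(1-q)\}$, so $R_Y\le H_Y$ by Jensen's inequality. Let $s=\sqrt{\odds(m)}$ have minimum $s_0$ and maximum $s_1$. Multiplying $(s-s_0)(s_1-s)\ge0$ by $1-m$ and taking expectations gives
\[
(s_0+s_1)E\sqrt{m(1-m)}\ge q+s_0s_1(1-q)\ge2\sqrt{s_0s_1q(1-q)}.
\]
Hence $H_Y^2\le1-4s_0s_1/(s_0+s_1)^2=\gamma(OR_{WY})^2$. The same argument applies to $X$.
\end{proof}

The following bound is the main step toward Theorem \ref{T1}. It combines the standard maximum entropy property of a logistic fit with two curvature properties of binary entropy. The latter are familiar from the study of entanglement \citep{Wootters98,Coffman00}, and we verify them directly.

\begin{proposition}\label{var}
$\Var(\hat m)\le H_Y^2\,q(1-q)$.
\end{proposition}
\begin{proof}
The binary entropy $h(x)=-x\logit x-\log(1-x)$ is symmetric about $1/2$. Thus $h(x)=\psi(v)$, where $v=x(1-x)$ and $\psi$ is continuous on $(0,1/4]$. Put $x=(1+\tanh z)/2$ with $z>0$, and $s=\sqrt v=1/(2\cosh z)$. Then $dh/dx=-2z$ and $dv/dx=-\tanh z$, so
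\[
\psi'(v)=\frac{2z}{\tanh z},\qquad \frac{d}{ds}\psi(s^2)=\frac{2z}{\sinh z}.
\]
The first expression increases with $z$ and the second decreases, while $v$ and $s$ both decrease. So $\psi$ is strictly increasing and concave, and $s\mapsto\psi(s^2)$ is convex.

By (\ref{score}) and Gibbs' inequality,
\[
Eh(\hat m)=E[-m\log\hat m-(1-m)\log(1-\hat m)]\ge Eh(m).
\]
Applying Jensen's inequality on each side gives
\[
\psi\big(E[\hat m(1-\hat m)]\big)\ge Eh(\hat m)\ge Eh(m)\ge\psi\big(\{E\sqrt{m(1-m)}\}^2\big).
\]
Therefore $E[\hat m(1-\hat m)]\ge(1-H_Y^2)q(1-q)$. Since $E\hat m=q$, the left side equals $q(1-q)-\Var(\hat m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For a Logistic Reversal, Lemma \ref{sign}, the Cauchy--Schwarz inequality and Proposition \ref{var} give
\[
\Cov(X,Y)<\Cov(e,\hat m)\le R_XH_Y\sqrt{p(1-p)q(1-q)}.
\]
Lemma \ref{yule} gives the second inequality.

For sharpness put $a=\gamma(A)$ and $b=\gamma(B)$. Let $W=\pm1$ with equal probabilities, and take $e=(1+aW)/2$, $m=(1+bW)/2$ and $\Cov(X,Y|W)=-\delta$. For small $\delta>0$ all cells are positive, $OR_{WX}=A$, $OR_{WY}=B$ and $r(X,Y)=ab-4\delta>0$. With saturated $\mathcal F$ we have $U=-\delta<0$. Let $\delta\to0$.
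\end{proof}

We turn to Theorem \ref{T2}, writing $\kappa=\kappa(B)$. The next lemma is used for both the lower and the upper bound.

\begin{lemma}\label{eq}
There is a $t\in(0,\log B)$ such that
\[
\max_{1\le z\le\exp t}(z-1)(t-\log z)=\max_{\exp t\le z\le B}(B-z)(\log z-t)=\kappa.
\]
The maxima are attained at points $\xi$ and $\zeta$ with $1<\xi<\exp t<\zeta<B$. Moreover $\kappa$ is nondecreasing in $B$, and $B\le12\kappa+5$.
\end{lemma}
\begin{proof}
As $t$ runs from $0$ to $\log B$, the first maximum rises continuously from zero and the second falls continuously to zero. At some interior $t$ they share a value $k>0$, attained at interior points. For any $1<\xi<\zeta<B$ we then have
\[
t-\log\xi\le k/(\xi-1),\qquad \log\zeta-t\le k/(B-\zeta),
\]
with equality at the two maximizers. Adding these shows that $k$ is the maximum in (\ref{kappa}).

Monotonicity is clear from (\ref{kappa}). For $B\ge5$, the choices $\xi=(B+3)/4$ and $\zeta=(3B+1)/4$ give $\kappa\ge(B-1)(\log2)/8\ge(B-1)/12$.
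\end{proof}

Both constructions with three levels rest on one observation. Let $W$ take values $w_0<w_1<w_2$, and let $\mathcal F$ be spanned by $1$ and $W$. If
\begin{equation}\label{three}
\big(P(W=w_i)\{m(w_i)-\expit w_i\}\big)_{i=0,1,2}\ \propto\ (w_2-w_1,\ w_0-w_2,\ w_1-w_0),
\end{equation}
with a factor of either sign, then $\hat m=\expit W$. This holds because the vector on the right is orthogonal to $(1,1,1)$ and to $(w_0,w_1,w_2)$.

\begin{proposition}\label{lower}
For $A,B>1$ and $0<\epsilon<1$,
\[
\Gamma(A,B)\ge\frac{A}{1+A\epsilon}\cdot\frac{\kappa}{\kappa+\log(B/\epsilon)}.
\]
\end{proposition}
\begin{proof}
Take $t,\xi,\zeta$ from Lemma \ref{eq}. Put $(z_0,z_1,z_2)=(\epsilon,\xi,\zeta)$ and $(\omega_0,\omega_1,\omega_2)=(1,1,B)$. Let $(\pi_0,\pi_1,\pi_2)$ be the probability vector proportional to
\[
\left(\frac{\log(\zeta/\xi)}{1-\epsilon},\ \frac{\log(\zeta/\epsilon)}{\xi-1},\ \frac{\log(\xi/\epsilon)}{B-\zeta}\right).
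\]
Then $\sum\pi_i(\omega_i-z_i)=0$ and $\sum\pi_i(\omega_i-z_i)(\log z_i-t)=0$. The first identity gives $\sum\pi_iz_i\ge1$. By Lemma \ref{eq} the second reads $\pi_0(1-\epsilon)(t-\log\epsilon)=(1-\pi_0)\kappa$, so
\begin{equation}\label{pi}
\pi_0\ge\kappa/\{\kappa+\log(B/\epsilon)\}.
\end{equation}

For small $\delta>0$ define
\[
w_i=\log(\delta z_i),\qquad \odds m(w_i)=\delta\omega_i,\qquad P(W=w_i)\propto\pi_i(1+\delta\omega_i)(1+\delta z_i).
\]
The left side of (\ref{three}) is proportional to $\pi_i(\omega_i-z_i)$. Hence (\ref{three}) holds and $\hat m=\expit W$. Let $\odds(1-e)$ equal $A\delta$ at $w_0$ and $\delta$ at the other two levels. Then $OR_{WX}=A$ and $OR_{WY}=B$.

As $\delta\to0$, the probability of $w_0$ given $\hat Y=0$ tends to $\pi_0$. Given $\hat Y=1$ it tends to $\pi_0\epsilon/\sum\pi_iz_i\le\epsilon$. Therefore
\begin{equation}\label{lim}
\lim_{\delta\to0}OR_{X\hat Y}=\lim_{\delta\to0}\frac{P(X=0|\hat Y=0)}{P(X=0|\hat Y=1)}\ge\frac{1+(A-1)\pi_0}{1+(A-1)\epsilon}\ge\frac{A\pi_0}{1+A\epsilon}.
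\end{equation}

It remains to specify the joint distribution of $X$ and $Y$ within levels. For $0<\theta<1$ set $P(Y=1|X=0,W)=\theta m$. The four conditional cell probabilities are
\[
\theta(1-e)m,\quad(1-e)(1-\theta m),\quad m-\theta(1-e)m,\quad e-m+\theta(1-e)m.
\]
They are positive, since $e>m$ for small $\delta$.

Put $\theta_0=E[(1-e)\hat m]/E[(1-e)m]$. The residual $m-\hat m$ has mean zero and is positive at $w_0$, while $1-e$ is constant apart from a larger value at $w_0$. Thus $0<\theta_0<1$. For $\theta_0<\theta<1$,
\[
U=-E[(1-X)(Y-\hat m)]=(\theta_0-\theta)E[(1-e)m]<0.
\]
As $\theta\downarrow\theta_0$ we have $OR_{XY}\to OR_{X\hat Y}$. This limit exceeds one, because $\hat m$ is increasing and $e$ is nondecreasing and nonconstant. These distributions are therefore Logistic Reversals for $\theta$ near $\theta_0$, and (\ref{pi}) and (\ref{lim}) give the bound.
\end{proof}

In these examples the risk of $Y=1$ is $O(\delta)$ in both exposure groups. So $RR_{XY}/OR_{XY}\to1$ as $\delta\to0$, while $RR_{WY}\le B$. Also
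\[
RD_{WY}\le(B-1)\delta,\qquad RD_{XY}\ge(1-1/RR_{XY})\,\delta/(1+\delta).
\]
Taking $B$ near one, then $A$ large with $\epsilon=1/A$, and then $\delta$ small proves the claims about relative risks and risk differences in Section 3.

For the upper bound, write $E_y$ for expectation given $\hat Y=y$.

\begin{proposition}\label{upper}
Suppose $OR_{WY}\le B$, and let $g$ be a positive function of $W$ with $\max g\le D\min g$. For every model $\mathcal F$ and every $0<\epsilon<1$, both $E_0g/E_1g$ and $E_1g/E_0g$ are at most
\[
\frac{B}{\epsilon}+\frac{D\kappa}{\kappa+(1-\epsilon)\log(1/\epsilon)}.
\]
\end{proposition}
\begin{proof}
Replacing $Y$ by $1-Y$ exchanges the two ratios, so we treat the first. Scale $g$ so that $1\le g\le D$. Put
\[
d=\min\odds(m),\qquad\omega=\odds(m)/d\in[1,B],\qquad z=\odds(\hat m)/d.
\]
We have $m-\hat m=(1-\hat m)\,d(\omega-z)/(1+d\omega)$. With $t$ from Lemma \ref{eq}, the equations (\ref{score}) therefore give
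\begin{equation}\label{zero}
E_0[V(\log z-t)]=0,\qquad\text{where }V=\frac{(1+d)(\omega-z)}{1+d\omega}.
\end{equation}
For fixed $z$ the quantity $V$ increases with $\omega$, so $V\ge1-z$. Since $(1+d)/(1+d\omega)\le1$, we also have $V\le\max(B-z,0)$.

Where $\log z>t$, the second bound shows that the integrand in (\ref{zero}) is at most $\kappa$. Where $\log z\le t$, the first shows that it is at most $(z-1)(t-\log z)$. This is at most $\kappa$, and it is at most $-(1-\epsilon)\log(1/\epsilon)$ if $z\le\epsilon$. With $\alpha=P(z\le\epsilon|\hat Y=0)$ we obtain
\[
\alpha(1-\epsilon)\log(1/\epsilon)\le(1-\alpha)\kappa,
\qquad\text{that is,}\qquad
\alpha\le\frac{\kappa}{\kappa+(1-\epsilon)\log(1/\epsilon)}.
\]
At every level $w$ with $z>\epsilon$,
\[
\frac{P(W=w|\hat Y=0)}{P(W=w|\hat Y=1)}=\frac{\odds(q)}{\odds(\hat m)}\le\frac B\epsilon.
\]
Thus $E_0g\le D\alpha+(B/\epsilon)E_1g$. Divide by $E_1g\ge1$.
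\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $L=\log A$. For the lower bound take $\epsilon=1/(AL)$ in Proposition \ref{lower}. Since $B\le12\kappa+5$, we have $\log B+\log L=o(\kappa+L)$ uniformly in $B$. Hence $\Gamma(A,B)\ge\{1-o(1)\}A\kappa/(\kappa+L)$.

For the upper bound, Lemma \ref{sign} shows that every Logistic Reversal has
\begin{equation}\label{fac}
OR_{XY}<OR_{X\hat Y}=\frac{E_1e}{E_0e}\cdot\frac{E_0(1-e)}{E_1(1-e)}.
\end{equation}
Let $D_1=\max e/\min e$ and $D_2=A/D_1$. Then $\max(1-e)\le D_2\min(1-e)$. The two factors in (\ref{fac}) are at most $D_1$ and $D_2$, so $\Gamma(A,B)\le A$. This settles the range $B\ge L^2$, where $\kappa/(\kappa+L)\to1$ uniformly.

Now let $B_0\le B<L^2$ and $L\ge3$, and put $u_i=\max(\log D_i-5\log L,0)$. We claim that the $i$th factor in (\ref{fac}) is at most
\[
D_i\left(\frac{\kappa}{\kappa+u_i}+\frac1{L^2}\right).
\]
This is clear if $u_i=0$. Otherwise apply Proposition \ref{upper} with $\epsilon=L^4/D_i<1$. For this choice $B/\epsilon\le D_i/L^2$ and $(1-\epsilon)\log(1/\epsilon)\ge\log(1/\epsilon)-1\ge u_i$, which proves the claim.

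Multiply the two bounds, and use $(\kappa+u_1)(\kappa+u_2)\ge\kappa(\kappa+u_1+u_2)$ and $u_1+u_2\ge L-10\log L$. For large $A$ this gives
\[
\Gamma(A,B)\le A\left(\frac{\kappa}{\kappa+L-10\log L}+\frac3{L^2}\right).
\]
Since $\kappa\ge\kappa(B_0)>0$, the right side is $\{1+o(1)\}A\kappa/(\kappa+L)$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Theorem \ref{T1} gives $r(X,Y)<R_X$, so the supremum is at most $\rho$. Applying the Cauchy--Schwarz inequality to each term of
\[
\Cov(X,Y)=\Cov(e,m)+E[(X-e)(Y-m)]
\]
gives $r(X,Y)\le R_Y+\sqrt{1-R_X^2}$. One of $R_X$ and $\sqrt{1-R_X^2}$ is at most $1/\sqrt2$, which proves the last assertion.

For the construction, fix $0<\theta<1$ and $0<M<\min\{\eta^2,(1-\theta^2)\rho^2\}$. For large $n$ let $W$ take the values $-n^2,-n,n$, with probabilities proportional to
\[
N_0=\frac{4n}{\expit(-n^2)},\qquad N_1=\frac{n^2+n}{M-\expit(-n)},\qquad N_2=\frac{n^2-n}{\expit(n)-M}.
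\]
Let $m$ take the corresponding values $\expit(-n^2)/2$, $M$ and $M$. The left side of (\ref{three}) is proportional to $(-2n,\ n^2+n,\ n-n^2)$, so $\hat m=\expit W$.

As $n\to\infty$, the total weight of $Y=1$ is
\[
2n+M(N_1+N_2)\sim n^2/(1-M)\sim N_2,
\]
whereas $N_0\ge\exp(n^2)$. Hence $q\to0$, $P(W=n)\sim q$ and $P(W=n,Y=1)\sim Mq$. Since $m\le M$, we have $\Var(m)\le Mq-q^2\le Mq(1-q)$, so $R_Y<\eta$.

Put $c=\rho^{-2}-\theta-(1-M)\theta^2$, which is positive because $\rho^{-2}\ge2$. Define
\[
P(X=1|Y,W)=\begin{cases}\theta&\text{if }W=n,\\ \theta^2&\text{if }W\ne n\text{ and }Y=1,\\ cq&\text{if }W\ne n\text{ and }Y=0.\end{cases}
\]
All cells are positive for large $n$, and
\[
p\sim q/\rho^2,\qquad E[XY]\sim\{M\theta+(1-M)\theta^2\}q.
\]
It follows that $r(X,Y)\to\{M\theta+(1-M)\theta^2\}\rho>\theta^2\rho$. On the other hand, $E[X\hat m]\ge\theta P(W=n)\expit(n)\sim\theta q$. Since $M\theta+(1-M)\theta^2<\theta$, we have $U<0$ for large $n$.

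Finally, $e\le M+cq$ where $W\ne n$, so $E[e^2]\le\theta^2P(W=n)+(M+cq)p$. Therefore $\limsup R_X^2\le\theta^2\rho^2+M<\rho^2$. For large $n$ we thus have a Logistic Reversal with $R_X<\rho$, $R_Y<\eta$ and $r(X,Y)>\theta^2\rho$. Let $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If $\logit G$ is affine, the fitted coefficient is a positive multiple of the logistic coefficient, and Theorem \ref{T1} applies.

Otherwise the positive function $k=(\logit G)'=G'/\{G(1-G)\}$ is not constant. Choose $t_0$, $t_1$ and $\lambda$ with $1<\lambda<k(t_0)/k(t_1)$. Let $W\in\{0,1\}$ have equal probabilities, let $\mathcal F$ be saturated, and put
\[
e=1/2,\quad m(w)=G(t_w),\quad\Cov(X,Y|W=0)=-\delta,\quad\Cov(X,Y|W=1)=\lambda\delta.
\]
For small $\delta>0$ all cells are positive. We have $OR_{WX}=1$ and $\Cov(X,Y)=(\lambda-1)\delta/2>0$, so (\ref{orc}) fails.

The log likelihood under $G$ is strictly concave and tends to $-\infty$ at infinity. With $\beta=0$ it is maximized at $f(w)=t_w$, where its derivative in $\beta$ is
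\[
E[X(Y-m)k(t_W)]=\{\lambda k(t_1)-k(t_0)\}\delta/2<0.
\]
The concavity argument of Lemma \ref{sign} shows that the fitted $\beta$ is negative.
\end{proof}

\end{document}
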